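# Optimal convergence rates for data-driven approximations of Koopman operators of hyperbolic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended dynamic mode decomposition (EDMD) learns a Koopman matrix from $m$ steps of a trajectory. For hyperbolic dynamics its squared error is typically of order $1/m$. We determine when another method can do better. Let $T_0$ be a smooth expanding map or a smooth volume-preserving Anosov diffeomorphism of the $d$-torus, $d\ge2$, and take a smooth dictionary with nonzero asymptotic EDMD variance. For an unknown $C^s$ map near $T_0$, $s>1$, observed without noise, the minimax squared error is $m^{-\alpha_*}$ with
$$\alpha_*=\max\Big\{1,\ (s-1)\Big(\frac1s+\frac2d\Big)\Big\},$$
up to a loss in the exponent that vanishes as the neighborhood shrinks. Superlinear convergence is therefore possible exactly when $d<2s(s-1)$. For dissipative mixing hyperbolic attractors of covering dimension at most $D$, we obtain superlinear convergence whenever $s>2$ and $D<2s(s-1)$, in any ambient dimension.

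## 1 Introduction

EDMD (Williams et al., 2015) approximates the Koopman operator on the span of finitely many observables. In many applications the data come from one long trajectory, and the invariant measure is as unknown as the dynamics. The accuracy of EDMD is then the accuracy of a time average.

Korda and Mezić (2018) proved consistency. Finite-data bounds were given by Mezić (2022) and Nüske et al. (2023). Our starting point is the work of Philipp et al. (2024). From exact variance formulas they derived tail bounds $c/(m^\alpha\varepsilon^2)$ with a *superlinear* exponent $\alpha\in(1,2]$ for deterministic systems, provided that certain spectral measures are thin near $1$. They also reported superlinear decay in a chaotic simulation. This raises the question of how much determinism can gain in a chaotic system.

Existing acceleration results do not answer it. Weighted time averages speed up convergence for regular motion, but show no such gain for chaotic motion (Das and Yorke, 2015; Bou-Sakr-El-Tayar et al., 2025). Wormell (2023) obtains exponential convergence in the dictionary size for analytic expanding circle maps, while the sampling error keeps its central limit rate. Fassler et al. (2026) beat that rate for holomorphic dynamics, using independent samples from prescribed measures. Pughe-Sanford et al. (2023) study reweighted orbit segments numerically, and McGoff et al. (2012) review consistent reconstruction of a map from an orbit. We know of no published minimax rate for Koopman matrices learned from one noiseless chaotic orbit.

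This paper makes three contributions.

1. We construct an estimator that converges superlinearly for sufficiently smooth expanding maps and mixing hyperbolic attractors (Theorem 4.1).
2. For $d\ge2$ and nonzero asymptotic variance, we prove a lower bound for all estimators. It holds near every smooth expanding map and every smooth volume-preserving Anosov diffeomorphism of the torus (Theorem 4.2).
3. In that setting the bounds match, so EDMD has the optimal exponent precisely when $d\ge2s(s-1)$ (Theorem 4.3).

Several ingredients have precedents. Correcting an interpolant by a sample mean goes back to Bakhvalov (1959); see also Oates et al. (2017) and Blanchet et al. (2023), where the integration measure is known. Control variates from a Poisson equation were used by Henderson (1997), and our correction is a smoothed version of Ruelle's (1997) response formula. Lemma B.5 is related to the transverse estimates of Gouëzel and Liverani (2006). The lower bound uses the method of two priors (Tsybakov, 2009) and a flux argument inspired by Batchelor's law (Batchelor, 1959; Bedrossian et al., 2022).

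**Notation.** We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\lambda(f)=\int f\,d\lambda$, and $T_\#\lambda$ for the image of a measure. For noninteger $s$, $C^s$ is the Hölder space. Constants in $\lesssim$ and $O(\cdot)$ are independent of $m$ and of the unknown map. "With high probability" means with probability tending to one, uniformly in that map.

## 2 EDMD: Learning from one chaotic trajectory

Fix a real number $s>1$ and a reference map $T_0:\mathbb T^d\to\mathbb T^d$. We use two settings.

**(H1) Hyperbolic maps.** The map $T_0$ is $C^s$. Either it is expanding and $U=\mathbb T^d$, or it embeds the closure of an open set $U$ into $U$ and $\bigcap_nT_0^n(U)$ is a nontrivial, topologically mixing hyperbolic attractor. We take $U$ small enough to carry invariant cone fields. Anosov diffeomorphisms are included, with $U=\mathbb T^d$.

**(H2) Hyperbolic maps with a smooth density.** The map $T_0$ is $C^\infty$, is expanding or Anosov, and preserves a probability measure $\mu_0=\rho\,dx$ with $\rho$ smooth and positive. For expanding maps the last condition is automatic.

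The unknown map belongs to
$$\mathcal T=\mathcal T(\delta,B)=\{T_0+w:\ \|w\|_{C^1}\le\delta,\ \|w\|_{C^s}\le B\}.$$
Here $B>0$ is fixed and $0<\delta\le\delta_0$, with $\delta_0$ small. Each $T\in\mathcal T$ has a unique physical (SRB) measure $\mu_T$ in $U$. It may be singular, even under (H2).

We observe $x_t=T^tx_0$ for $0\le t\le m$. The initial point has a fixed law $\nu$ with a smooth density compactly supported in $U$.

**The Koopman matrix and EDMD.** Let $\Psi=(\psi_1,\dots,\psi_N)^\top$ be a smooth dictionary, linearly independent in $L^2(\mu_{T_0})$, with span $\mathbb V$. Put
$$C(T)=\int\Psi\Psi^\top d\mu_T,\qquad C_+(T)=\int\Psi\,(\Psi\circ T)^\top d\mu_T,\qquad K_{\mathbb V}(T)=C(T)^{-1}C_+(T).$$
By Fact B.2, $\mu_T\to\mu_{T_0}$ weakly as $\delta\to0$. We may therefore assume that $C(T)^{-1}$ is uniformly bounded. EDMD replaces the integrals by time averages $\widehat C,\widehat C_+$ and returns $\widehat K_m=\widehat C^{-1}\widehat C_+$.

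**Exponents.** Estimators $K_m$, possibly randomized, *attain the exponent* $\alpha$ on $\mathcal T'\subset\mathcal T$ if
$$\sup_{T\in\mathcal T'}\mathbb P_T\big(\|K_m-K_{\mathbb V}(T)\|_F^2>m^{-\alpha}\big)\longrightarrow0 .$$
As in Philipp et al. (2024), exponents above $1$ are called superlinear.

**The asymptotic variance.** For $T=T_0$ and $x_0\sim\mu_{T_0}$, let
$$\sigma^2=\lim_{m\to\infty}m\,\mathbb E\|\widehat C_+-\widehat CK_{\mathbb V}(T_0)\|_F^2 .$$
The lower bound assumes $\sigma^2>0$. Under (H2), this holds as soon as some mean-zero function in $\mathbb V$ is nonzero at some fixed point of $T_0$ (Lemma B.7).

## 3 The sampling efficiency of EDMD

The following informal calculation explains the exponent.

An orbit of length $m$ determines $T$ to accuracy about $m^{-s/d}$. By averaging the residuals of a fitted map, one can detect a prescribed perturbation down to amplitude $m^{-s/d-1/2}$. A perturbation of frequency $k$ and bounded $C^s$ norm has amplitude $k^{-s}$. It changes Jacobians by $k^{1-s}$, and the dynamics can carry this change into the averages of smooth observables.

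Setting $k^{-s}=m^{-s/d-1/2}$ gives a squared error $k^{2-2s}=m^{-(s-1)(1/s+2/d)}$. Time averaging always gives $m^{-1}$. The better of the two has exponent
$$\alpha_*=\max\{1,(s-1)(1/s+2/d)\}.$$

| Setting | Exponents attained | Exponents impossible |
|---|---|---|
| (H2), expanding | all $\alpha<\alpha_*$ | all $\alpha>\alpha_*$, if $d\ge2$ and $\sigma^2>0$ |
| (H2), Anosov | each $\alpha<\alpha_*$, for small $\delta$ | all $\alpha>\alpha_*$, if $d\ge2$ and $\sigma^2>0$ |
| (H1), covering dimension uniformly at most $D$ | all $\alpha<(1-\frac1s)(1+\min\{\frac{2s}D,1\})$ | see Example 5.2 |

*Table 1: Summary of the results.*

## 4 Convergence rates for learning the Koopman matrix

Every entry of $C(T)$ and $C_+(T)$ has the form
$$\Theta_\Phi(T)=\int\Phi(x,Tx)\,d\mu_T(x)$$
with $\Phi$ smooth.

**A corrected surrogate estimator.** Let $n=\lceil A\log m\rceil$ with $A$ large, and let $q=\lfloor(m-1)/(2n)\rfloor$ and $t_i=in$ for $1\le i\le2q$. Choose $\kappa\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For a frequency $k$, set
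$$\mathcal M_kf(x)=\int\kappa(z)f(x+z/k)\,dz .$$

1. *Fit.* Draw one random vector uniformly from $[0,m^{-\lceil s\rceil})^d$. Let $[x]$ be obtained by adding it to $x$ and rounding down to the grid $m^{-\lceil s\rceil}\mathbb Z^d$. As a function of the rounded data, choose $S\in\mathcal T$ with
$$|S([x_{t_i}])-[x_{t_i+1}]|\le c_0m^{-\lceil s\rceil},\qquad 1\le i\le q .$$
The constant $c_0$ is large enough that $T$ itself qualifies.

2. *Smooth.* Put
$$\phi=\Phi(\cdot,S\,\cdot),\qquad h=\sum_{j=0}^{n-1}\phi\circ S^j,\qquad H=\mathcal M_kh .$$

3. *Correct.* With $G(x,y)=\Phi(x,y)-\Phi(x,Sx)+H(y)-H(Sx)$, return
$$\widetilde\Theta_\Phi=\nu(\phi\circ S^n)+\frac1q\sum_{i=q+1}^{2q}G(x_{t_i},x_{t_i+1}).$$

Applying this entrywise gives $\widetilde C$ and $\widetilde C_+$. Let $\widetilde K_m=\widetilde C^{-1}\widetilde C_+$, or zero if $\widetilde C$ is singular.

**Theorem 4.1 (Upper bound).** *Assume (H1). Let $\mathcal T'\subset\mathcal T$ and $D\ge1$. Suppose that one of the following holds uniformly for $T\in\mathcal T'$ and $0<r\le1$.*

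*(i) $\mu_T(B(x,r))\gtrsim r^D$ for every $x\in\mathbb T^d$. In this case set $\beta=s/D$.*

*(ii) The support of $\mu_T$ is covered by $O(r^{-D})$ balls of radius $r$. In this case set $\beta=\min\{s/D,1/2\}$.*

*Then $\widetilde K_m$, with $k=m^{(\beta+1/2)/s}$, attains every exponent $\alpha<(1-1/s)(1+2\beta)$ on $\mathcal T'$.*

**Limits for arbitrary estimators.** The next bound holds in arbitrarily small neighborhoods, even for estimators that know $T_0$.

**Theorem 4.2 (Lower bound).** *Assume (H2), $d\ge2$ and $\sigma^2>0$. For every $B>0$, $\delta\in(0,\delta_0]$ and $\alpha>\alpha_*$,*
$$\liminf_{m\to\infty}\ \inf_{K_m}\ \sup_{T\in\mathcal T(\delta,B)}\mathbb P_T\big(\|K_m-K_{\mathbb V}(T)\|_F^2>m^{-\alpha}\big)\ge\frac12 .$$

**Theorem 4.3 (Threshold for superlinear convergence).** *Assume (H2), $d\ge2$ and $\sigma^2>0$. Let $\alpha(\delta)$ be the supremum of the exponents attainable on $\mathcal T(\delta,B)$. Then*
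$$\lim_{\delta\to0}\alpha(\delta)=\alpha_* .$$
*If $T_0$ is expanding or $d\ge2s$, then $\alpha(\delta)=\alpha_*$ for every $\delta\le\delta_0$.*

*EDMD attains every exponent below $1$ and none above $1$. For all small $\delta$, some estimator attains a superlinear exponent if and only if $d<2s(s-1)$.*

## 5 Examples

**Example 5.1 (Cat map).** Let $T_0=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ on $\mathbb T^2$, and let $\mathbb V$ contain a nonconstant cosine $\cos(2\pi\ell\cdot x)$. The origin is fixed, so $\sigma^2>0$. Here $\alpha_*=\max\{1,s-1/s\}$.

Thus EDMD has the optimal exponent exactly for $s\le(1+\sqrt5)/2$. For $C^2$ maps the optimal local exponent is $3/2$. For $s>1+\sqrt2$ it exceeds $2$, the largest exponent in the bounds of Philipp et al. (2024).

**Example 5.2 (Dissipative attractors).** For $C^3$ maps satisfying (ii) with $D\le6$, Theorem 4.1 gives every exponent below $4/3$. It gives a superlinear exponent for every $D<12$.

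For integer $D$ with $2s\le D\le2s(s-1)$, the exponent under (ii) cannot be improved in general. Take the product of the maps in Theorem 4.2, near a linear Anosov map of $\mathbb T^D$, with a fixed local contraction. Use a product initial law and a dictionary on the first factor. The second factor carries no information, so the lower bound applies.

## 6 Conclusion

Near the smooth hyperbolic maps of Theorem 4.3, smoothness and dimension alone decide whether a trajectory determines the Koopman matrix with a better exponent than its time averages do.

The results concern exponents and noiseless data. We make no claim about logarithmic factors or the computational cost of the estimator. The lower bound requires $d\ge2$. The exact exponent at a general fractal attractor is not determined here, and flows and partial differential equations are not covered.

## A Proofs of the main results

The dynamical tools are collected in Appendix B. Throughout, $\tau\in(0,1)$ is the constant from that appendix.

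### A.1 Proof of Theorem 4.1

**Reduction to independent points.** By Lemma B.4 and Kantorovich duality, we can couple the orbit with independent $y_1,\dots,y_{2q}\sim\mu_T$ so that
$$\mathbb E\sum_i|x_{t_i}-y_i|\lesssim m\tau^{n/2}.$$
For large $A$, this is below any prescribed negative power of $m$.

The random shift gives $\mathbb P([x]\ne[y])\lesssim m^{\lceil s\rceil}|x-y|$. Hence, with high probability, the rounded pairs agree with $([y_i],[Ty_i])$. Also $\operatorname{Lip}(G)\lesssim nk$. We may therefore analyze the estimator on the pairs $(y_i,Ty_i)$. Then $S$ is independent of $y_{q+1},\dots,y_{2q}$.

**Accuracy of the surrogate.** Let $f=S-T$. Then $\|f\|_{C^s}\le2B$ and $|f(y_i)|\lesssim m^{-s/D}$ for $i\le q$. We claim that, with high probability,
$$\|f\|_{L^2(\mu_T)}\le m^{-\beta}(\log m)^{O(1)}.\tag{1}$$

Under (i), a union bound shows that $y_1,\dots,y_q$ are $r$-dense with high probability, where $r$ is a large multiple of $(\log m/q)^{1/D}$. Consider a ball whose radius is a large fixed multiple of $r$. There $f$ is within $O(r^s)$ of its Taylor polynomial. By Markov's polynomial inequality, the supremum of this polynomial on the ball is at most twice its maximum on the sample points in the ball. Thus $\|f\|_\infty\lesssim r^s$.

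Under (ii), take a dyadic $r\in[m^{-1/D},1]$ and a cover of the support by $O(r^{-D})$ balls of radius $r$. On each ball, $f$ is within $cr^s$ of one of $m^{O(1)}$ fixed polynomials $P$. Choose $c$ so that also $|f(y_i)|\le cr^s$.

Within the ball, the set $\{|P|>2cr^s\}$ contains $\{|f|>3cr^s\}$ and contains no sample point. There are only $m^{O(1)}$ such sets. With high probability, every one that is missed has measure $O(\log m/q)$. Therefore
$$\mu_T(|f|>3cr^s)\lesssim r^{-D}\frac{\log m}q,\qquad \|f\|_{L^2(\mu_T)}^2\lesssim m^{-2s/D}+\frac{\log m}q\sum_r r^{2s-D}.$$
This proves (1).

**Fluctuation.** We have $|G(x,Tx)|\lesssim nk\,|f(x)|$. Conditioning on $S$ and applying Chebyshev's inequality, the sample mean of $G$ differs from $\int G(x,Tx)\,d\mu_T$ by at most
$$k\,m^{-\beta-1/2}(\log m)^{O(1)}\tag{2}$$
with high probability.

**Bias.** Invariance gives $\mu_T(H\circ T)=\mu_T(H)$, and telescoping gives $h-h\circ S=\phi-\phi\circ S^n$. Hence
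$$\nu(\phi\circ S^n)+\int G(x,Tx)\,d\mu_T-\Theta_\Phi(T)=(\nu-\mu_T)(\phi\circ S^n)+(\mu_T-S_\#\mu_T)(H-h).$$
The measures $T^j_\#\nu$ have bounded norm $\|\cdot\|_u$ by Fact B.1, and they converge weakly to $\mu_T$. Fact B.2 for the map $S$ therefore bounds the first term by $O(\tau^n)$. By Lemma B.5, the second term is $O_\eta(ne^{\eta n}k^{1-s})$ for every $\eta>0$.

For $k=m^{(\beta+1/2)/s}$, both the bias and (2) are at most $m^{-(1-1/s)(\beta+1/2)+o(1)}$. Since $C(T)^{-1}$ is uniformly bounded, the same bound holds for $\|\widetilde K_m-K_{\mathbb V}(T)\|_F$. ∎

### A.2 Proof of Theorem 4.2

We hide a high-frequency perturbation $v$ under a random perturbation $W$. The field $W$ is drawn once, so each resulting system is deterministic. We show that the orbit cannot detect $v$, although $v$ moves the Koopman matrix by much more than the random fluctuation caused by $W$.

**Parameters.** Fix $0<\eta<1/(10sd)$ and let $\beta=\max\{s/d,\,1/(2s-2)\}$. Put
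$$R=\lceil m^{1/d+\eta}\rceil^{-1},\quad b=m^{-\beta-2s\eta},\quad k=m^{(\beta+1/2)/s},\quad \varepsilon=bm^{-1/2-\eta},\quad a=\varepsilon km^{-2\eta}.$$
Direct calculation gives
$$bR^{-s}+\varepsilon k^s+kb\lesssim m^{-\eta},\qquad k\ge m^{1/d+1/(2s)},\qquad a=m^{-\alpha_*/2-(2s+3)\eta}.\tag{3}$$
Let $p=\lceil1/\eta\rceil$, $g=\lceil A\log m\rceil$ and $n=\lceil A'\log m\rceil$. We choose first $A$ and then $A'$ sufficiently large. Constants may depend on these choices.

**The priors.** Let $\chi$ be smooth, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. For multi-indices $|\gamma|\le p$, put
$$w_\gamma(y)=y^\gamma\chi(y),\qquad \bar w(y)=\Big(\sum_{z\in\mathbb Z^d}\sum_{|\gamma|\le p}w_\gamma(y-z)^2\Big)^{1/2}\ge1 .$$
Define a vector field on the torus by
$$W(x)=\frac b{\bar w(x/R)}\sum_{z\in\mathbb Z^d}\sum_{|\gamma|\le p}\xi_{z,\gamma}\,w_\gamma(x/R-z).$$
The coefficients are $R^{-1}$-periodic in $z$ and otherwise independent $N(0,I_d)$ vectors. Thus $W(x)\sim N(0,b^2I_d)$ at every point. We call the coefficients with a given $z$ a *block*. Each block acts on a cube of diameter $c_1R$, where $c_1=4\sqrt d$.

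For the priors, we condition each coefficient on $|\xi_{z,\gamma}|\le\log m$. This changes the joint law in total variation by less than any power of $1/m$. We drop the conditioning when Gaussian identities are needed.

Let $v$ be a deterministic smooth vector field, specified later, with
$$\|v\|_{C^j}\lesssim\varepsilon k^j,\qquad 0\le j\le s+1.\tag{4}$$
For $\theta\in\{0,1\}$, prior $\theta$ is the law of
$$T=T_0\circ\Gamma,\qquad \Gamma=\mathrm{id}+W+\theta v .$$
By (3), $\|T-T_0\|_{C^s}\lesssim m^{-\eta}\log m$. Both priors are therefore supported in $\mathcal T$ for large $m$.

The Jacobian of $\Gamma$ with respect to $\mu_0$ is
$$J=\frac{\rho\circ\Gamma}{\rho}\det D\Gamma=1+O(\|W+\theta v\|_{C^1}).$$
It follows that
$$T^t_\#\mu_0\le2\mu_0\qquad(0\le t\le n+1).\tag{5}$$
For $t>n$, Fact B.2 compares both $T^t_\#\nu$ and $\mu_T$ with $T^n_\#\mu_0$. So for every Lipschitz $f\ge0$ and every $t\ge0$,
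$$\mathbb E_Tf(x_t)+\mu_T(f)\lesssim\int f\,dx+\tau^n\operatorname{Lip}(f).\tag{6}$$

**Lemma A.1 (The orbit does not detect $v$).** *The total variation distance between the laws of $(x_0,\dots,x_m)$ under the two priors tends to zero.*

*Proof. Step 1: clusters.* Fix $T$ in the support of prior $0$. For $i<m$, let
$$\mathcal N_i=\{j<m:\ j\ne i,\ |x_j-x_i|\le c_1R\}.$$
We show that, with high probability,
$$\max_i|\mathcal N_i|\le p,\qquad \sum_{i<m}\prod_{j\in\mathcal N_i}\frac{R^2}{|x_i-x_j|^2}\le m^{1+\eta}.\tag{7}$$

For $1\le t\le g$, apply (6) to a Lipschitz majorant of the indicator of $\{|T^tx-x|\le2c_1R\}$. By Lemma B.6, it can be chosen with integral $O(R^d)$ and Lipschitz constant $m^{O(A)}$. The probability of any return within distance $2c_1R$ after at most $g$ steps is thus $O(mgR^d)=o(1)$. Outside this event, the times in each set $\{i\}\cup\mathcal N_i$ are $g$-separated.

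By Lemma B.4 and (6), the probability that a $g$-separated pair comes within distance $m^{-2}$ is $O(m^{2-2d})+o(1)=o(1)$.

Now set
$$\varphi(x)=\frac{R^2}{\max\{|x|,m^{-2}\}^2}\Big(2-\frac{|x|}{c_1R}\Big)_+ .$$
Its supremum and Lipschitz constant are $O(m^6)$. Because $d\ge2$, we have $\int\varphi\,dx\lesssim R^d\log m$.

Let $Z_l$ be the sum of $\prod_{r=1}^l\varphi(x_{j_r}-x_i)$ over all $g$-separated tuples $(i,j_1,\dots,j_l)$. Lemma B.4 replaces the joint law of each tuple by a product law. Integrating the variables $x_{j_r}$ by (6) gives, for $l\le p+1$,
$$\mathbb E_TZ_l\lesssim m\,(mR^d\log m)^l+o(1)\lesssim m^{1-\eta l}+o(1).$$
Outside the two exceptional events, the sum in (7) is at most $\sum_{l\le p}Z_l$ if all $|\mathcal N_i|\le p$. If some $|\mathcal N_i|>p$, then $Z_{p+1}\gtrsim1$. Markov's inequality proves (7).

*Step 2: interpolation.* Write $W(x)=M(x)\xi$, where $\xi$ is the vector of all coefficients. Let $M_X$ and $v_X$ stack $M(x_t)$ and $v(x_t)$ for $t<m$. Assume (7).

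For each $i$, choose $z_i$ with $x_i/R-z_i\in[-1,1]^d$. In local coordinates, the function
$$\frac{\bar w(x_i/R)}{\bar w(x/R)}\,\chi(x/R-z_i)\prod_{j\in\mathcal N_i}\frac{\langle x-x_j,\,x_i-x_j\rangle}{|x_i-x_j|^2}$$
equals one at $x_i$ and vanishes at all other sample points. It is represented by block $z_i$, with coefficients of size
$$O\Big(b^{-1}\prod_{j\in\mathcal N_i}\frac R{|x_i-x_j|}\Big).$$
Each block serves at most $p+1$ indices. Hence $M_X$ is onto, and
$$v_X^\top(M_XM_X^\top)^{-1}v_X=\min\{|\zeta|^2:M_X\zeta=v_X\}\lesssim(\varepsilon/b)^2m^{1+\eta}=m^{-\eta}.\tag{8}$$

*Step 3: the likelihood ratio.* Drop the conditioning on the coefficients. Reveal $x_0$ and $y_t=W(x_t)+\theta v(x_t)$ for $t<m$. These data determine the orbit.

Let $M_XM_X^\top=LL^\top$ be the Cholesky factorization. Denote the $d$-dimensional components of $L^{-1}v_X$ and $L^{-1}y$ by $\Delta_t$ and $Y_t$. They are defined as long as the rows of $M_X$ up to time $t$ are independent. Moreover, $\Delta_t$ depends only on $x_0,\dots,x_t$, which are determined by the observations before $y_t$.

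Successive Gaussian conditioning shows that $Y_t$ has conditional law $N(\theta\Delta_t,I_d)$ given the past. On the event (7), the likelihood ratio is therefore
$$\Lambda=\exp\Big(\sum_t\langle\Delta_t,Y_t\rangle-\frac12\sum_t|\Delta_t|^2\Big).$$
The sum $\sum_t|\Delta_t|^2$ is the quantity in (8).

Under prior $0$, stop the first sum just before independence of the rows fails or $\sum|\Delta_t|^2$ exceeds the bound in (8). This gives a martingale of variance $O(m^{-\eta})$, and no stopping occurs on (7). So $\Lambda\to1$ in probability. The overlap of the two laws is at least $\mathbb E[\mathbf 1_{(7)}\min\{1,\Lambda\}]$, which tends to one. ∎

To locate $\Theta_\Phi(T)$, we compare $T$ with the Markov chain in which $W$ is redrawn at every step. Let $Kf=f\circ T_0$, and let $\mathcal G$ be convolution with $N(0,b^2I_d)$. The transition operator of this chain is
$$P_\theta f(x)=(\mathcal GKf)(x+\theta v(x)).$$
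For smooth $\Phi$ and $\zeta\sim N(0,I_d)$, put
$$\phi(x)=\Phi(x,T_0x),\qquad \phi_\theta(x)=\mathbb E\,\Phi\big(x,T_0(x+\theta v(x)+b\zeta)\big),\qquad \Theta_\Phi^\theta=\mu_0(P_\theta^n\phi_\theta).$$
Let $\omega=n^2(b/R+\varepsilon k)$. By (3), $\omega\lesssim n^2m^{-\eta}$.

**Lemma A.2 (Concentration under the priors).** *We have $|\Theta_\Phi^\theta-\mu_0(\phi)|\lesssim\omega$. Under prior $\theta$, with high probability,*
$$|\Theta_\Phi(T)-\Theta_\Phi^\theta|\le am^{-\eta}.$$
*Under prior $0$, moreover, $\|P_0^{n+1}\phi-\mathbb E[\phi\circ T^{n+1}]\|_{L^1}\lesssim n^2R^d$.*

*Proof.* Change of variables gives $\mu_0(J\cdot f\circ T)=\mu_0(f)$. Iterating this identity and using Fact B.2,
$$\Theta_\Phi(T)-\mu_0(\phi)=\int Y\,d\mu_0(x_0)+O(\tau^n),\qquad Y=\Phi(x_n,x_{n+1})-\phi(x_n)\prod_{t<n}J(x_t).$$
The point of this representation is that $|Y|\lesssim\omega$.

Resampling one block changes $Y$ only if $x_0,\dots,x_n$ meets its cube. By (5), the initial points for which this happens have measure $O(nR^d)$. There are $R^{-d}$ blocks, so the Efron–Stein inequality gives
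$$\operatorname{Var}\int Y\,d\mu_0\lesssim\omega^2n^2R^d .$$

To compute the mean, reveal each block when the orbit first enters its cube. Until the orbit comes within $c_1R$ of an earlier point, all blocks it meets are new. Up to that time, we can couple the orbit and its Jacobians exactly with those of the redrawn chain. By (5) and Lemma B.6, for $x_0\sim\mu_0$ the coupling fails by time $n$ with probability $O(n^2R^d)$. This proves the last assertion. It also shows that the two means of $Y$ differ by $O(\omega n^2R^d)$.

The change of variables also applies when the map varies from step to step. So the mean of $Y$ for the redrawn chain is $\Theta_\Phi^\theta-\mu_0(\phi)$, up to the negligible effect of conditioning. This proves the first assertion.

Finally, (3) gives
$$\frac{\omega nR^{d/2}}a\lesssim n^3\Big(\frac{m^{3\eta}}{kR}+m^{2\eta-1/2}\Big)\lesssim n^3m^{4\eta-1/(2s)}=o(m^{-\eta}).$$
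Chebyshev's inequality completes the proof. ∎

**Lemma A.3 (Response).** *Let $h_\Phi=\sum_{j=1}^nP_0^j\phi_0$. Then*
$$\Theta_\Phi^1-\Theta_\Phi^0=-\int\operatorname{div}(\rho v)\,h_\Phi\,dx+O(am^{-\eta}).$$

*Proof.* Let $\mathcal L$ and $\mathcal V$ be the transfer operators of $T_0$ and $\mathrm{id}+v$ on Lebesgue densities. The density $\rho_i$ of $\mu_0P_1^i$ satisfies $\rho_0=\rho$ and $\rho_{i+1}=\mathcal L\mathcal G\mathcal V\rho_i$. Since $\phi_1-\phi_0=O(\varepsilon)$, telescoping gives
$$\Theta_\Phi^1-\Theta_\Phi^0=\sum_{i=0}^{n-1}\int(\mathcal V\rho_i-\rho_i)\,P_0^{n-i}\phi_0\,dx+O(\varepsilon).\tag{9}$$

All three operators are positive. Also $\mathcal L\rho=\rho$, $|\mathcal G\rho-\rho|\lesssim b\rho$ and $|\mathcal V\rho-\rho|\lesssim\varepsilon k\rho$. Hence, for $i\le n$,
$$\|\rho_i-\rho\|_\infty+\|\mathcal V\rho_i-\rho\|_\infty\lesssim n(\varepsilon k+b).$$
The operator $\mathcal L$ is bounded on $C^1$, and $\|\nabla\mathcal Gf\|_\infty\lesssim b^{-1}\|f\|_\infty$. Applying this to $f=\mathcal V\rho_i-\rho$ yields
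$$\|\nabla\rho_i\|_\infty\lesssim n(1+\varepsilon k/b)\lesssim n(1+km^{-1/2}).$$

Now expand the identity $(\mathcal V\rho_i)(x+v(x))=\rho_i(x)/\det(I+Dv(x))$. By (4),
$$\|\mathcal V\rho_i-\rho_i+\operatorname{div}(\rho v)\|_\infty\lesssim\varepsilon(1+\|\nabla\rho_i\|_\infty)+\varepsilon k\|\rho_i-\rho\|_\infty+(\varepsilon k)^2\lesssim n\varepsilon km^{-1/d}.$$
Substitution in (9) gives an error $O(n^2am^{2\eta-1/d})=O(am^{-\eta})$. ∎

It remains to show that $h_\Phi$ has substantial mass at frequencies near $k$. Let $\Pi_l$ be the Fourier multiplier with symbol $\psi(|\cdot|/l)$, where $\psi$ is smooth and nonincreasing, equals one on $[0,1]$, and vanishes beyond $2$. Put
$$k'=km^{-\eta},\qquad Q=\Pi_k-\Pi_{k'}.$$
The symbol of $Q$ takes values in $[0,1]$.

**Lemma A.4 (Mass at high frequencies).** *If $\phi$ has positive asymptotic variance under $(T_0,\mu_0)$, then $\|Qh_\Phi\|_{L^2}^2\gtrsim1/n$.*

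*Proof.* Write $h=h_\Phi$, $u=\Pi_{k'}h$ and $\Pi=\Pi_{km^{-\eta/2}}$. We have $\|h\|_\infty\lesssim n$ and
$$h-P_0h=P_0\phi_0-P_0^{n+1}\phi_0.\tag{10}$$
We apply $\Pi$ to both sides. All errors below are measured in $L^2$.

The operator $K$ and its adjoint $\mathcal L$ are bounded on $L^2$ and on $H^1$. Therefore
$$\|(I-\Pi)K\Pi_{k'}\|_{L^2\to L^2}+\|\Pi K(I-\Pi_k)\|_{L^2\to L^2}\lesssim m^{-\eta/2}.$$
Also $\|\Pi(\mathcal G-I)\|_{L^2\to L^2}\lesssim kb\lesssim m^{-\eta}$. Using $h=u+Qh+(I-\Pi_k)h$, the left side of (10) becomes
$$u-Ku+O\big(\|Qh\|_{L^2}+nm^{-\eta/2}\big).$$

On the right side, $\phi_0=\phi+O(b)$ uniformly, and $\Pi P_0\phi_0=K\phi+O(m^{-\eta/2})$. By Lemma A.2 and boundedness, we may replace $P_0^{n+1}\phi$ by $\mathbb E[\phi\circ T^{n+1}]$ at a cost $O(nR^{d/2})$. Fact B.2, applied to each nonconstant Fourier mode, shows that $\Pi(\phi\circ T^{n+1})$ is a bounded constant up to $O(\tau^nk^{s+d})$. Thus
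$$K\phi=u-Ku+\text{const}+e,\qquad \|e\|_{L^2}\lesssim\|Qh\|_{L^2}+nm^{-\eta/2}.$$
This identity also gives $\|e\|_{C^s}\lesssim nk^s$.

Constants and bounded coboundaries do not affect asymptotic variance. So $e$ has the same positive asymptotic variance as $\phi$. Bound its autocovariances by Cauchy–Schwarz up to lag $n$, and by Fact B.2 beyond lag $n$. This gives
$$1\lesssim n\|e\|_{L^2}^2+\tau^nn^2k^{2s}\lesssim n\|Qh\|_{L^2}^2+o(1).\qquad∎$$

**End of the proof.** Since $\sigma^2>0$, some entry $\Phi_*$ of
$$\Psi(x)\big(\Psi(y)^\top-\Psi(x)^\top K_{\mathbb V}(T_0)\big)$$
satisfies the hypothesis of Lemma A.4. The function $h_*=h_{\Phi_*}$ does not depend on $v$. We may therefore choose
$$v=-a\rho^{-1}\nabla\Delta^{-1}Qh_*,$$
where $\Delta$ is the Laplacian. Bernstein's inequalities on dyadic frequency bands give $\|v\|_{C^j}\lesssim ank^j/k'\lesssim\varepsilon k^j$. So (4) holds.

By Lemma A.3,
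$$\Theta_\Phi^1-\Theta_\Phi^0=a\int(Qh_*)\,h_\Phi\,dx+O(am^{-\eta}).$$
This is $O(an^2)$ for every fixed $\Phi$. For $\Phi=\Phi_*$ it is $\gtrsim a/n$, because $\int(Qh_*)h_*\,dx\ge\|Qh_*\|_{L^2}^2$.

Form matrices $C^\theta,C_+^\theta$ from the values $\Theta_\Phi^\theta$. Put
$$K^\theta=(C^\theta)^{-1}C_+^\theta,\qquad E^\theta=C_+^\theta-C^\theta K_{\mathbb V}(T_0).$$
By Lemma A.2, $C^\theta\to C(T_0)$ and $E^0=O(\omega)$. Since
$$K^1-K^0=(C^1)^{-1}(E^1-E^0)+\big((C^1)^{-1}-(C^0)^{-1}\big)E^0,$$
we obtain $\|K^1-K^0\|_F\ge ca/n-O(an^2\omega)\gtrsim a/n$. Under prior $\theta$, Lemma A.2 also gives $K_{\mathbb V}(T)=K^\theta+O(am^{-\eta})$ with high probability.

Given $\alpha>\alpha_*$, use (3) to choose $\eta$ with $m^{-\alpha/2}=o(a/n)$. Turn an estimator into a test by selecting the nearer of $K^0$ and $K^1$. Apart from events of probability $o(1)$, the test is correct whenever the squared estimation error is at most $m^{-\alpha}$. By Lemma A.1, its two error probabilities sum to at least $1-o(1)$. The theorem follows. ∎

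### A.3 Proof of Theorem 4.3

Lemma B.4 gives mean squared errors $O(1/m)$ for $\widehat C$ and $\widehat C_+$, uniformly on $\mathcal T$. So EDMD attains every exponent below $1$. At $T_0$, the classical central limit theorem gives a nonzero Gaussian limit for $\sqrt m(\widehat K_m-K_{\mathbb V})$. So EDMD attains no exponent above $1$.

Theorem 4.2 gives $\alpha(\delta)\le\alpha_*$. For expanding maps the invariant densities are uniformly positive, so condition (i) of Theorem 4.1 holds with $D=d$. If $d\ge2s$, condition (ii) holds with $D=d$ and $\beta=s/d$. In both cases $\alpha(\delta)=\alpha_*$.

In general, write $T=T_0\circ\Gamma$ with $\|\Gamma-\mathrm{id}\|_{C^1}\lesssim\delta$. Then $T^j_\#\mu_0\ge e^{-c\delta j}\mu_0$. Fact B.2, applied to a bump function in $B(x,r)$, gives
$$\mu_T(B(x,r))\ge c'e^{-c\delta j}r^d-c''\tau^j/r .$$
Take $j$ to be a large fixed multiple of $\log(2/r)$, rounded up. For small $\delta$, this proves (i) with $D=d+O(\delta)$. Hence $\alpha(\delta)\to\alpha_*$.

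Finally, $\alpha_*>1$ is equivalent to $d<2s(s-1)$. ∎

## B Further aspects of hyperbolic maps

### B.1 Classical facts

Assume (H1). In an adapted metric, all maps in $\mathcal T$ share invariant stable and unstable cone fields. We write the unstable cones as $\{|w_s|\le\frac12|w_u|\}$. For expanding maps the stable direction is trivial.

An *unstable disc* is a graph $\gamma$ over a ball of fixed small radius in a linear chart, tangent to the unstable cones, with $C^s$ norm below a fixed large constant. For a positive measure $\lambda$, put
$$\|\lambda\|_u=\inf\Big\{\int\|\varrho_a\|_{C^{s-1}}\,da:\ \lambda=\int(\gamma_a)_\#(\varrho_a\,du)\,da\Big\}.$$
Here the $\gamma_a$ are unstable discs, and the densities $\varrho_a\ge0$ are supported in a fixed smaller concentric ball. For $f\ge0$ supported in a fixed compact subset of $U$, we have $\|f\,dx\|_u\lesssim\|f\|_{C^{s-1}}$.

There is $\tau<1$ such that the following standard statements hold uniformly for $T\in\mathcal T$.

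**Fact B.1 (Invariance of unstable discs).** *For every $n\ge0$, a measure with $\|\lambda\|_u<\infty$ has a decomposition $\lambda=\int\lambda_a\,da$ into positive measures such that*
$$\int\|T^n_\#\lambda_a\|_u\,da\lesssim\|\lambda\|_u,\qquad \operatorname{diam}T^j(\operatorname{supp}\lambda_a)\lesssim\tau^{n-j}\quad(0\le j\le n).$$

This is the graph transform combined with bounded distortion; see Gouëzel and Liverani (2006, Sections 3 and 6; 2008). We recall the argument because we also apply it to a product map.

The graph transform keeps the iterates of a disc locally bounded in $C^s$. Cover the image of the support by discs with bounded overlap, and take a uniformly smooth partition of unity. The inverse branches along these discs contract exponentially. Their Jacobians therefore have $C^{s-1}$ norms comparable to their minima, and hence to the volumes of the preimage pieces. These volumes have a bounded sum. The argument is local and uses only the cone conditions and the bounds on derivatives.

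**Fact B.2 (Equidistribution).** *For Lipschitz $f$,*
$$|\lambda(f\circ T^n)-\lambda(1)\mu_T(f)|\lesssim\tau^n\|\lambda\|_u\operatorname{Lip}(f).$$

See Bowen (1975) for the underlying Gibbs theory and Bressaud and Liverani (2002) for the coupling approach. The constants are uniform because structural stability codes all maps in $\mathcal T$ by one mixing subshift, with uniformly Hölder codings, potentials and holonomy Jacobians.

**Fact B.3 (Volume lemma; Bowen and Ruelle, 1975).** *Suppose $T_0$ is expanding or Anosov. For fixed small $r_1$, the set*
$$\{y:\ |T^jy-T^jx|\le r_1\text{ for }0\le j<t\}$$
*has volume comparable to $1/J_t^u(x)$, where $J_t^u$ is the unstable Jacobian of $T^t$.*

### B.2 Auxiliary results

**Lemma B.4.** *Let $t_0\ge0$ and $t_{i+1}-t_i\ge g$. If $F$ is $1$-Lipschitz in each variable, then*
$$\Big|\mathbb E_TF(x_{t_0},\dots,x_{t_q})-\int F\,d\big(T^{t_0}_\#\nu\otimes\mu_T^{\otimes q}\big)\Big|\lesssim q\,\tau^{g/2}.$$

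*Proof.* Decompose $\nu$ by Fact B.1 at time $t_{q-1}+\lfloor g/2\rfloor$. On each piece, freezing $x_{t_0},\dots,x_{t_{q-1}}$ changes $F$ by $O(\tau^{g/2})$. Fact B.2 then replaces the last variable by an integral against $\mu_T$, at total cost $O(\tau^{g/2})$. Unfreeze the other variables and repeat. ∎

**Lemma B.5.** *Let $S,T\in\mathcal T$, $\lambda\in\{\mu_T,S_\#\mu_T\}$ and $\eta>0$. For all $j\ge0$ and all large $k$,*
$$\big|\lambda\big(\mathcal M_k(f\circ S^j)-f\circ S^j\big)\big|\lesssim_\eta e^{\eta j}k^{1-s}\|f\|_{C^s}.$$

*Proof.* Both measures are weak limits of measures with bounded $\|\cdot\|_u$, supported in a fixed compact subset of $U$. It suffices to treat such measures $\lambda$. Put
$$F_j(z)=\int f(S^j(x+z))\,d\lambda(x).$$
We bound $F_j$ in $C^{s-1}$ near zero by making $z$ a weakly unstable variable.

For small $\eta'>0$, consider $\bar S(x,z)=(Sx,e^{\eta'}z)$ on $U\times\mathbb R^d$. It is uniformly hyperbolic, with unstable cones
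$$\{|w_s|\le\max(|w_u|,\,c|w_z|)\},$$
where $c$ is a large constant. Its unstable discs have the form $(u,z)\mapsto(\gamma(u,z),z)$.

Let $\chi\ge0$ be a smooth cutoff with small support that equals one near zero. Let $\bar\lambda$ be the image of $\lambda\otimes\chi(z)\,dz$ under $(x,z)\mapsto(x+z,z)$. Each disc $\gamma$ for $S$ produces the graph $(u,z)\mapsto(\gamma(u)+z,z)$. It is tangent to the cones above and bounded in $C^s$. After cutting it into pieces, we get $\|\bar\lambda\|_u\lesssim1$. Fact B.1 for $\bar S$ gives $\|\bar S^j_\#\bar\lambda\|_u\lesssim_{\eta'}1$.

The $z$-marginal of $f(x)\,d(\bar S^j_\#\bar\lambda)$ thus has a density
$$\iint f(\gamma_a(u,z))\,\varrho_a(u,z)\,du\,da,$$
whose $C^{s-1}$ norm is $O_{\eta'}(\|f\|_{C^s})$. By construction, the same density equals $e^{-\eta'jd}(\chi F_j)(e^{-\eta'j}z)$. Consequently,
$$\|\chi F_j\|_{C^{s-1}}\lesssim_{\eta'}e^{\eta'(d+s)j}\|f\|_{C^s}.$$
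The quantity to be bounded is $\int\kappa(z)(F_j(z/k)-F_j(0))\,dz$. Take $\eta'\le\eta/(d+s)$ and use Taylor's formula with the vanishing moments of $\kappa$. ∎

**Lemma B.6.** *Suppose $T_0$ is expanding or Anosov. Uniformly in $T\in\mathcal T$, $t\ge1$ and $r>0$,*
$$\operatorname{vol}\{x:|T^tx-x|\le r\}\lesssim r^d .$$

*Proof.* We may assume that $r$ is small. Fix $|z|\le r$ and let $x$ solve $T^tx-x=z$. The cones at $x$ and $T^tx$ nearly agree, so $DT^t(x)$ is a hyperbolic matrix whose eigenvalues stay uniformly away from the unit circle. The product of its unstable eigenvalues has modulus comparable to $J_t^u(x)$. Hence
$$|\det(DT^t(x)-I)|\gtrsim J_t^u(x).$$

Two distinct solutions for the same $z$ cannot stay $2r_1$-close at all times $0,\dots,t-1$. Otherwise their difference would return to itself under a product of matrices satisfying the cone conditions. The sets in Fact B.3 around the solutions are therefore disjoint, and
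$$\sum_{T^tx-x=z}|\det(DT^t(x)-I)|^{-1}\lesssim1 .$$
Integrating over $|z|\le r$ with the area formula proves the claim. ∎

**Lemma B.7.** *Assume (H2). If $T_0x_*=x_*$ and some $f\in\mathbb V$ satisfies $\mu_0(f)=0$ and $f(x_*)\ne0$, then $\sigma^2>0$.*

*Proof.* Suppose $\sigma^2=0$. A mean-zero Hölder observable with zero asymptotic variance has zero sum over every periodic orbit (Parry and Pollicott, 1990, Chapter 4). Since $\Psi(x_*)\ne0$, it follows that
$$\Psi(x_*)^\top=\Psi(x_*)^\top K_{\mathbb V}(T_0).$$
So every function in the range of $I-P_{\mathbb V}K|_{\mathbb V}$ vanishes at $x_*$, where $P_{\mathbb V}$ is the orthogonal projection in $L^2(\mu_0)$.

Because $K$ is an isometry and $\mu_0$ is ergodic, all fixed vectors of the contraction $P_{\mathbb V}K|_{\mathbb V}$ are constant. A contraction and its adjoint have the same fixed vectors. The range therefore contains $f$, a contradiction. ∎
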